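\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\renewcommand{\b}{\mathbf}
\newcommand{\bh}[1]{\hat{\mathbf{#1}}}
\newcommand{\bb}[1]{\bar{\mathbf{#1}}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Square-Root Law for Learning a Common Mechanism\\ from Multi-label Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for multitask representation learning usually assume that every task brings its own inputs. In multi-label problems, one of the two motivations for the common mechanism regression (CMR) model of Gigi et al., all tasks label the same images. We show that the number of labeled images needed in this case can be as small as the \emph{square root} of the number of shared parameters, and no smaller.
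Consider any class of well-conditioned Lipschitz representations with $D$ features and metric entropy $N$, a known image distribution, and $J\le D$ effective labels per image, where $N\le JD$. Then order $\sqrt{ND/J}$ labeled images suffice to learn the representation, although they may be far too few to fit any one task. Up to the scale at which entropy is measured, this number is also necessary for every such class, even without noise. In particular, a well-conditioned convolution network of fixed depth with $n$ parameters and order $D$ effective labels can be learned from $\tilde O(\sqrt n)$ labeled images when $n\le D^2$.
For CMR we prove that the original spectral algorithm attains the minimax rate on shared images, in polynomial time and without unlabeled data. It recovers the span of $R$ filters of size $B$ from order $\sqrt{BR}$ images, and its guarantee extends to filters that are followed by an unknown nonlinear network.
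\end{abstract}

\section{Introduction}

In many data sets the expensive item is the example and not the label. An image can be annotated with hundreds of attributes, and a stimulus shown once to an animal is answered by thousands of recorded neurons \cite{klindt}. The usual model for such data is a convolution network that all labels share, followed by one linear head per label. One hopes that many labels can make up for few images.

Gigi, Wiesel, Nevo, Elidan, Hassidim and Matias \cite{gigi} proposed \emph{common mechanism regression} (CMR) as a tractable version of this model. An image is cut into $P$ patches of size $B$, a common bank $\b W$ of $R$ filters is applied to every patch, and each of $I$ tasks has its own head on the resulting $PR$ features. Their most striking finding is that $\b W$ can be recovered even when the $T$ samples of a task are too few to fit its head. Their theorem, however, draws new images for every task, and it needs $IT\gtrsim BR^4$ images in total. It does not cover the multi-label application, where there are only $T$ images. The difference is real. If $P=1$, the labels reveal $\b W$ only on the span of the observed images, so order $B$ images are needed however many labels there are.

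This work determines what many labels on the same images are worth. We obtain the following results.
\begin{itemize}
\item \textbf{A general law.} For a class of representations with $D$ features and entropy $N$, and with $J\le D$ effective labels, order $\sqrt{ND/J}+N/J$ labeled images suffice (Theorem \ref{thm:upper}). For every class, order $\min\{\sqrt{ND/J},D\}$ images are necessary (Theorem \ref{thm:lower}).
\item \textbf{An efficient optimal algorithm for CMR.} The spectral algorithm of \cite{gigi}, run unchanged on shared images, has squared error of order
\[
\frac{BR}{T\min\{I,PR\}}\Big(1+\frac{PR}{T}\Big)
\]
for balanced heads, and this is the minimax rate (Theorems \ref{thm:cmr} and \ref{thm:cmrlower}). With $I\ge PR$ and $T\le PR/2$ the error is of order $\sqrt{BR}/T$.
\item \textbf{Deep networks.} The general law applies to deep nonlinear convolution networks with overlapping patches, where $N$ is at most the number of parameters times a logarithm (Theorem \ref{thm:deep}).
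\end{itemize}

The square root has a simple source. When $T<D$, almost any representation fits the labels exactly, so the training error is useless. What remains is that images with similar features have similar label vectors. There are about $T^2$ pairs of images, and each pair carries about $J/D$ bits on the representation. The difficulty is to show that these strongly dependent pairs act like independent samples, simultaneously for $e^{T^2}$ candidate representations. The effect is visible only when $N<D^2$. A single fully connected layer already has about $D^2$ parameters, which is why weight sharing of the CMR type is what brings it out.

\subsection{Notations}

Matrices and vectors are written in bold. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|Z\|_{L^q}=(\E|Z|^q)^{1/q}$. As in \cite{gigi}, $\dist(\b U,\b V)=\|\b U\b U^\dag-\b V\b V^\dag\|$, and $\b{eigv}_R$ returns the $R$ leading eigenvectors. The letters $C$ and $c$ denote large and small positive absolute constants, which may change between occurrences. Throughout, $T\ge2$.

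\section{Related work}

{\bf Multitask Representation Learning}: The theory that began with \cite{baxter,ando} assumes independent data sets for the tasks, and so do the sharper bounds of \cite{dufew,tripuraneni,niu,cck}. For linear representations, i.e.\ CMR with $P=1$, Niu et al.\ \cite{niu} obtain the optimal squared error $\frac{BR}{IT}(1+\frac RT)$ up to logarithms. Our CMR rate has the same form, but it uses $T$ inputs in place of $IT$. Our lower bounds place a Gaussian prior on the heads, an idea that we take from \cite{caizhang,niu}.

{\bf Shared Inputs and Convolution Networks}: Maurer and Pontil \cite{maurer} bound the risk of multi-category learning with a shared hidden layer, and list multi-label problems and deeper networks as future work. Zhang et al.\ \cite{zhang} allow vector labels, with more samples per task than input dimensions. For linear convolution networks with one label, the sample complexity is essentially linear in the number of parameters \cite{ducnn}. Bubeck and Sellke \cite{bubeck} showed that concentration of the inputs can reduce the sample size for Lipschitz classes far below the parameter count, and our term $N/J$ is in that spirit. These works concern predictors that are fitted to the labels. We know of no earlier guarantee for learning a general representation on shared inputs when $T\ll D$.

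{\bf Estimation with Sublinear Samples}: For one fixed whitened representation and one label, the explained variance can be estimated from order $\sqrt D$ samples \cite{dicker,kong}. Related thresholds hold for testing linear independence of two vectors \cite{ramdas}. This is the closest earlier idea, and it corresponds to $N=J=1$ in Theorem \ref{thm:upper}. Amplifying its confidence by repetition and taking a union bound costs a factor $N$. We show that the true cost is $\sqrt N$.

{\bf Kernel Alignment}: The statistic that we maximize is not new. It is an unnormalized kernel--target alignment \cite{cristianini,cortes}, or a linear HSIC \cite{gretton}. Its usual concentration bounds decay like $e^{-cT}$ and lead to $T\gtrsim N$. The general inequality for U-statistics \cite{glz} has terms of order $q^{3/2}$ and $q^2$ in the $q$-th moment, which are too large at the value $q\approx T^2$ that we need. Searching over a net under a known input distribution goes back to \cite{benedek}.

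\section{Common Mechanisms on Shared Images}

We observe $T$ independent copies $(\b x_t,\b y_t)$ of an image $\b x$ and its label vector $\b y\in\R^I$.

\paragraph{The CMR model.} Here the image is a matrix $\b X\in\R^{B\times P}$ whose columns are patches, and
\begin{equation}\label{eq:cmr}
y_i=\tr(\b W^\top\b X\b V_i)+\sigma\xi_i,\qquad i=1,\dots,I,
\end{equation}
with $\b W\in\R^{B\times R}$, $\b V_i\in\R^{P\times R}$ and independent standard normal $\xi_i$. Unlike in \cite{gigi}, $\b X$ does not depend on $i$. Their algorithm becomes the following.

\begin{center}
\textbf{Algorithm 1: CMR \cite{gigi}}\\[1mm]
\begin{tabular}{ll}\hline\\[-3mm]
\emph{Cross correlation}: & $\b Z_i\leftarrow\frac1T\sum_t y_{it}\b X_t$\\[1mm]
\emph{Second moments}: & $\bh A\leftarrow\frac1I\sum_i\b Z_i\b Z_i^\top,\quad \bh\Gamma\leftarrow\frac1{TP}\sum_t\b X_t\b X_t^\top$\\[1mm]
\emph{Whitened subspace}: & $\bh W\leftarrow\bh\Gamma^{-1/2}\,\b{eigv}_R(\bh\Gamma^{-1/2}\bh A\bh\Gamma^{-1/2})$\\[1mm]\hline
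\end{tabular}
\end{center}

\paragraph{General mechanisms.} A \emph{representation} is a map $\phi$ from images to $\R^D$ with $\E\phi(\b x)=0$ and $\E[\phi(\b x)\phi(\b x)^\top]=\b I$. Whitening does not change what linear heads can express. It does require the distribution of $\b x$, which we treat as known for general mechanisms, so that only labeled images are counted. For white images and orthonormal $\b W$, CMR is the case $\phi=\vect(\b X^\top\b W)$, with $D=PR$.

The error of $\phi$ is the fraction of the label variance that the best heads leave unexplained:
\begin{equation}\label{eq:err}
\err(\phi)=\min_{\b V\in\R^{D\times I}}\frac{\E\|\b y-\b V^\top\phi(\b x)\|^2}{\E\|\b y\|^2}
=1-\frac{\|\E[\b y\phi^\top]\|_F^2}{\E\|\b y\|^2}.
\end{equation}
Let $\Pi_\phi$ be the orthogonal projection in $L^2$ onto the coordinates of $\phi$. We compare representations by the pseudometric $d$ defined by
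\[
d(\phi,\psi)^2=\frac{\|\Pi_\phi-\Pi_\psi\|_F^2}{2D}=1-\frac{\|\E[\phi\psi^\top]\|_F^2}{D}
=\frac1D\min_{\b O\in\R^{D\times D}}\E\|\phi-\b O\psi\|^2 .
\]
The \emph{entropy} $N(\delta)$ of a class $\F$ is the logarithm of the largest size of a $\delta$-separated subset, meaning a subset with pairwise distances at least $\delta$.

\begin{center}
\textbf{Algorithm 2: Alignment}\\[1mm]
\begin{tabular}{ll}\hline\\[-3mm]
\emph{Net}: & $\F_0\leftarrow$ a maximal $\delta$-separated subset of $\F$\\[1mm]
\emph{Score}: & $U(\phi)\leftarrow\sum_{s\ne t}\ip{\b y_s}{\b y_t}\ip{\phi(\b x_s)}{\phi(\b x_t)}$\\[1mm]
\emph{Selection}: & $\hat\phi\leftarrow\arg\max_{\phi\in\F_0}U(\phi)$\\[1mm]\hline
\end{tabular}
\end{center}

For CMR the score is a quadratic form in $\b W$. Apart from the terms $s=t$, Algorithm 1 maximizes it in closed form.

\section{Theoretical Analysis}

We assume that each sample $(\b x,\b y)$ is a function of a latent standard Gaussian vector $\b g$ of arbitrary finite dimension. A random vector or matrix is \emph{$L$-regular} if it has mean zero and is an $L$-Lipschitz function of $\b g$, with the Frobenius norm for matrices. This allows strongly dependent coordinates. It includes the matrix variate normal model of \cite{gigi} and images produced by Lipschitz generative networks \cite{seddik}.

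\subsection{The square-root law}

\begin{enumerate}[label={[A\arabic*]}]
\item \textbf{Regular labels}: $\b y$ is $1$-regular. We call $J=\E\|\b y\|^2>0$ the \emph{effective number of labels}.
\item \textbf{Regular representations}: $\phi(\b x)$ is $L$-regular for every $\phi\in\F$. Whitening forces $L\ge1$.
\end{enumerate}
The constant $1$ in [A1] is a normalization, since neither the algorithms nor the error depend on the scale of $\b y$. If $\b y$ is $\Lambda$-regular, we use $J=\E\|\b y\|^2/\Lambda^2$. We do not assume that any $\phi\in\F$ explains the labels.

\begin{theorem}\label{thm:upper}
Assume [A1]--[A2]. Let $0<\epsilon<1$, $\delta=\frac\epsilon6\sqrt{J/D}$ and $N\ge\max\{1,N(\delta)\}$. If
\begin{equation}\label{eq:T}
T\ \ge\ C\left(\frac L\epsilon\sqrt{N\Big(1+\frac DJ\Big)}+\frac{L^2N}{\epsilon^2J}\right),
\end{equation}
then Algorithm 2 satisfies
\[
\P\Big[\err(\hat\phi)>\inf_{\phi\in\F}\err(\phi)+\epsilon\Big]\le e^{-N}+e^{-T}.
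\]
\end{theorem}

The first term of (\ref{eq:T}) is needed for every class, and not only for a hard one. Put $J_0=\min\{I,D\}$, and call a matrix of heads $\b V\in\R^{D\times I}$ \emph{well spread} if $\|\b V\|\le3$ and $\|\b V\|_F^2\ge J_0/4$. The labels $\b V^\top\phi(\b x)$ are then $3L$-regular, with $J_0/(36L^2)\le J\le J_0$.

\begin{theorem}\label{thm:lower}
Let $\F$ be any class satisfying [A2], and let $0<\epsilon<1$ and $4\le N\le N(\epsilon)$. Suppose that
\[
T\ \le\ c\,\min\left\{\frac1L\sqrt{\frac{ND}{J_0}},\ \frac{\epsilon^2D}{L^2}\right\}.
\]
Consider any learner that returns a $D$-dimensional representation $\hat\phi$, not necessarily in $\F$. There are $\phi^*\in\F$ and a well spread $\b V$ such that, for the noiseless labels $\b y=\b V^\top\phi^*(\b x)$,
\[
\E\,\err(\hat\phi)\ge\epsilon^2/300,\qquad\text{although}\quad\err(\phi^*)=0 .
\]
\end{theorem}

Fix $L$ and the accuracy, and let $N\le J_0D$. Both theorems then give $T\asymp\sqrt{ND/J_0}$. They differ in the scale at which $N$ is measured. The two scales are constants when $J_0\asymp D$, and for a parametric class such as CMR they change $N$ by at most a logarithm. Thus one label per image requires $\sqrt{ND}$ images, and $D$ labels require $\sqrt N$. Further labels do not help.

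Theorem \ref{thm:upper} also yields predictors. Take $T$ more images and set $\bh V=\frac1T\sum_t\hat\phi(\b x_t)\b y_t^\top$. This is unbiased for the best heads, so its expected relative prediction error exceeds $\err(\hat\phi)$ by at most $\E[\|\b y\|^2\|\hat\phi\|^2]/(TJ)$. By (\ref{eq:fourth}) below, this is at most $(3D+2L^2/J)/T$. For $J\le D$, all the tasks are therefore learned from order $D+N/J$ images. This is the classical per-task count of \cite{baxter}, now with one set of images for all the tasks.

Some regularity is necessary. Let $\b x=(j,\b g_0,\b g_1)$, with $j$ uniform on $\{1,\dots,n\}$ and independent standard Gaussian $\b g_0,\b g_1\in\R^D$. Let $\phi_s(\b x)=\b g_{s_j}$ for $s\in\{0,1\}^n$, and $\b y=\phi_s(\b x)$. The entropy is at most $n$. Yet with $T\le n/2$, half of the bits of $s$ have no influence on the data.

\subsection{Optimality of the CMR algorithm}

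For Algorithm 1 the image distribution need not be known. We replace [A2] by two assumptions.
\begin{enumerate}[label={[A\arabic*]},start=3]
\item \textbf{Regular images}: for some $\b\Gamma\succ0$ and $p>0$, the matrix $\b\Gamma^{-1/2}\b X$ is $1$-regular and $\E[\b X\b X^\top]=p\b\Gamma$.
\item \textbf{Common mechanism}: for every $i$, the columns of $\E[y_i\b X]$ lie in the span of $\b\Gamma\b W$.
\end{enumerate}
We normalize $\b W^\top\b\Gamma\b W=\b I$ and measure the diversity of the labels by
\[
\lambda=\lambda_{\min}(\b Q),\qquad \b Q=\sum_i\E[y_i\b W^\top\b X]\,\E[y_i\b W^\top\b X]^\top .
\]

\begin{theorem}\label{thm:cmr}
Assume [A1], [A3], [A4] and $\lambda>0$, and let $0<\epsilon<1$. If
\[
T\ \ge\ C\left(\frac{\sqrt{BPJ}}{\epsilon\lambda}+\frac{B}{\epsilon^2\lambda}\right),
\]
then Algorithm 1 satisfies
\[
\P\big[\dist(\b\Gamma^{1/2}\bh W,\b\Gamma^{1/2}\b W)>\epsilon\big]\le\frac1B+\epsilon^2 .
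\]
\end{theorem}

The constant is absolute. Passing to $\dist(\bh W,\b W)$ costs the square root of the condition number of $\b\Gamma$. Two cases are of particular interest.
\begin{itemize}
\item \textbf{Unknown nonlinear network.} Let $\b X=\b\Gamma^{1/2}\b G\b\Delta^{1/2}$ be matrix variate normal, with $\b G$ standard Gaussian and $\|\b\Delta\|=1$. Then [A3] holds with $p=\tr\b\Delta$. Let $\b y$ be any centered Lipschitz function of $\b W^\top\b X$ and of independent Gaussian noise. Then [A4] holds, because the component of $\b G$ orthogonal to $\b\Gamma^{1/2}\b W$ is independent of $\b y$. For example, with $\b\Delta=\b I$, inserting a ReLU after the filters in (\ref{eq:cmr}) only divides $\b Q$ by four.
\item \textbf{Non-Gaussian features.} Let (\ref{eq:cmr}) hold, and let $\b X$ satisfy [A3] with Kronecker covariance $\E[X_{bj}X_{b'j'}]=\Gamma_{bb'}\Delta_{jj'}$. Then $\E[y_i\b X]=\b\Gamma\b W\b V_i^\top\b\Delta$, so [A4] holds. This includes i.i.d.\ Gaussian patches after a centered, non-degenerate Lipschitz lifting, such as the random ReLU features used in \cite{gigi}.
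\end{itemize}

Now let $\b X$ be standard Gaussian, $D=PR$ and $\b V=[\vect\b V_1,\dots,\vect\b V_I]$. Call the heads \emph{balanced} if $\|\b V\|\le3$ and $\sum_i\b V_i^\top\b V_i\succeq\frac{J_0}{4R}\b I$. Suppose that $\sigma=0$, or that $\sigma=1$ and $I\le D$. After dividing $\b y$ by $\sqrt{10}$, we have [A1] with $J\le J_0$ and $\lambda\ge J_0/(40R)$. Theorem \ref{thm:cmr} then gives error $O(\epsilon_*)$, where
\[
\epsilon_*^2=\min\left\{1,\ \frac{BR}{TJ_0}\Big(1+\frac{PR}T\Big)\right\}.
\]

\begin{theorem}\label{thm:cmrlower}
In model (\ref{eq:cmr}), let $\b X$ be standard Gaussian, $B\ge2R$ and $PJ_0\ge CR$. Assume either that $\sigma=0$ and $T\le D/2$, or that $\sigma=1$ and $I\le D$. For every estimator $\bh W$ there are an orthonormal $\b W$ and balanced heads with
$\P[\dist(\bh W,\b W)\ge c\epsilon_*]\ge1/2$.
\end{theorem}

Both upper bounds come from one inequality for $U(\phi)$, Lemma \ref{lem:align}. The score has degree four in the data, so its tail is too heavy for a union bound over $e^{T^2}$ representations. We remove a single event, on which the label matrix has a large operator norm, and which is the same for all $\phi$. The feature matrices cannot be handled in this way, since the union bound would again be too costly. Instead we clip their singular values. The clipped part obeys a Hanson--Wright inequality, and the excess has a small nuclear norm by Gaussian isoperimetry. Appendix A gives the details, and Appendix B proves the lower bounds.

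\section{Application to Convolution Networks}

\subsection{Deep networks}

Let $\b x\in\R^{D_0}$ be $1$-regular, and consider the networks
\[
\b h_0=\b x,\qquad \b h_k=f_k(\b A_k\b h_{k-1}),\quad k=1,\dots,\ell,\qquad \b h_\ell\in\R^D .
\]
The activations $f_k$ are fixed and $1$-Lipschitz, with $f_k(0)=0$. Each $\b A_k$ has $\|\b A_k\|\le1$ and lies in a fixed linear space $\mathcal A_k$, for example the convolutions with a given filter size and stride. The number of parameters is $n=\sum_k\dim\mathcal A_k$. Let $\F$ consist of the centered and whitened outputs of those networks for which $\cov(\b h_\ell)\succeq L^{-2}\b I$.

\begin{theorem}\label{thm:deep}
\begin{enumerate}[label=(\alph*)]
\item The class $\F$ satisfies [A2], and Theorem \ref{thm:upper} holds with
\[
N=n\log\big(3+12L\ell\epsilon^{-1}\sqrt{D_0/J}\big).
\]
\item Let $\b x$ be standard Gaussian and $0<a\le1$. Let each $f_k$ apply to every coordinate a $C^2$ function with $a\le f_k'\le1$ and $|f_k''|\le1$. Then every network with $\b A_k\b A_k^\top\succeq a^2\b I$ for all $k$ has $\cov(\b h_\ell)\succeq L^{-2}\b I$ for $L=2\ell a^{-2\ell-1}$, whatever its widths.
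\item Suppose that the last layer is a linear CMR layer with $R\le B/2$ filters of size $B$, and that $\cov(\b h_{\ell-1})\succeq L^{-2}\b I$ for some choice of the other layers. Then $N(c/L)\ge4BR$.
\end{enumerate}
\end{theorem}

Fix the depth, the conditioning and a small accuracy, and let $J\asymp D$ and $N\le D^2$. Then $O\big(\sqrt{n\log(2+D_0/D)}\big)$ labeled images suffice to learn the representation, with all its layers unknown. If the last layer is as in (c) and holds a fixed fraction of the parameters, Theorem \ref{thm:lower} shows that $\Omega(\sqrt n)$ are necessary. The proof is in Appendix C.

\subsection{Binary labels}

Multi-label classification reduces to [A1]. Let $b_i\in\{\pm1\}$ be independent given $\b x$, with conditional means $\mu_i$ that form a $\Lambda$-Lipschitz function of $\b g$, as in a logistic model. Set $y_i=b_i\omega_i$, where the $\omega_i$ are independent, with density $3/4$ on $(0,1)$ and $1/4$ on $(-1,0)$. Given $\b x$, the density of $y_i$ on these two intervals is $(2\pm\mu_i)/4$. Its quantile function is $1$-Lipschitz in $\mu_i$ and $4$-Lipschitz in the level. After adding $I$ coordinates to $\b g$, we can therefore realize $\b y$ as a $(\Lambda+2)$-Lipschitz function. Since $\E[y_i\mid\b x]=\mu_i/4$, all cross correlations are kept up to the factor $1/4$.

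Nonzero means can be removed by pairing the samples and passing to differences of labels and of features, divided by $\sqrt2$. This preserves covariances and Lipschitz bounds.

\section{Summary and Future Work}

When many tasks label the same images, the information about their common mechanism lies in pairs of images. We showed that this gives a square-root law for every regular class of representations, and that the spectral CMR algorithm attains it at the minimax rate.

Three limitations remain. Algorithm 2 is an exhaustive search, and we do not know whether all layers of a deep network can be learned in polynomial time from so few images. It also needs the image distribution, which Algorithm 1 does not. Finally, our bound on $L$ grows exponentially with the depth, and we have not measured $L$ or $J$ on real data.

\section*{Appendix A - Proofs of the upper bounds}

We use four known facts.
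\begin{enumerate}[label=(F\arabic*)]
\item \emph{Gaussian concentration} \cite{ledoux}. A $1$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\P[f-\E f>s]\le e^{-s^2/2}$. The distance $\delta$ from that vector to a closed set of probability at least $1/2$ satisfies $\P[\delta>s]\le e^{-s^2/2}$. Also $\Var h\le\E\|\nabla h\|^2$ for locally Lipschitz $h$. Hence a $1$-regular $\b z$ with $\E\|\b z\|^2=J$ has
\begin{equation}\label{eq:basic}
\cov(\b z)\preceq\b I,\qquad\Var\|\b z\|^2\le4J,\qquad
\P\big[\big|\|\b z\|-\sqrt J\big|>1+s\big]\le2e^{-s^2/2}.
\end{equation}
\item \emph{Hanson--Wright inequality} \cite{adamczak}, in moment form. For $1$-regular $\b z$, any matrix $\b A$ and $q\ge1$,
\[
\|\b z^\top\b A\b z-\E\,\b z^\top\b A\b z\|_{L^q}\le C(\sqrt q\|\b A\|_F+q\|\b A\|).
\]
\item \emph{Nets} \cite[Lemmas 5.2 and 5.4]{vershynin}. There is a set $\mathcal N$ of at most $9^k$ unit vectors in $\R^k$ such that $\|\b A\|\le2\max_{\b a\in\mathcal N}|\b a^\top\b A\b a|$ for all symmetric $\b A$.
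\item \emph{Davis--Kahan theorem} \cite{dk}. Let $\b A\succeq0$ have rank $R$ and smallest nonzero eigenvalue $\mu$. If $\b E$ is symmetric and $\|\b E\|<\mu/2$, then $\dist(\b{eigv}_R(\b A+\b E),\b{eigv}_R(\b A))\le2\|\b E\|/\mu$.
\end{enumerate}

Let $\b y$ and $\phi$ be $1$-regular, with arbitrary dependence between them. Here $\phi$ need not be whitened. Put
\[
J=\E\|\b y\|^2,\qquad p=\E\|\phi\|^2,\qquad\b M=\E[\b y\phi^\top],\qquad m=T+J+p,\qquad\tau=8\sqrt m .
\]
By (\ref{eq:basic}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:fourth}
\|\b M\|\le1,\qquad\|\b M\|_F^2\le\min\{J,p\},\qquad\E\big[\|\b y\|^2\|\phi\|^2\big]\le Jp+4\sqrt{Jp}.
\end{equation}
Let $\b Y$ and $\b\Phi$ have rows $\b y_t$ and $\phi_t$, where $(\b y_t,\phi_t)$ are $T$ independent copies of $(\b y,\phi)$. Both matrices are $1$-regular with respect to the joint latent vector. We state two lemmas, derive the theorems from them, and then prove the lemmas.

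\begin{lemma}\label{lem:gram}
With probability at least $1-e^{-T}/8$,
\[
\|\b Y\b Y^\top-J\b I\|\le50T+20\sqrt{TJ},
\]
and in that case $\|\b Y\|\le\tau$. The same holds for $\b\Phi$, with $p$ in place of $J$.
\end{lemma}

\begin{lemma}\label{lem:align}
Let $U=\sum_{s\ne t}\ip{\b y_s}{\b y_t}\ip{\phi_s}{\phi_t}$ and $\mathcal E=\{\|\b Y\|\le\tau\}$. For every $q\ge1$, the probability that $\mathcal E$ holds and
\[
\big|U-T(T-1)\|\b M\|_F^2\big|>C\Big(\sqrt q\,T\big(\sqrt T\|\b M\|_F+\sqrt{Jp}\big)+qm\Big)
\]
is at most $e^{-q}$.
\end{lemma}

It is essential that $q$ may be much larger than $T$, and that $\mathcal E$ depends on $\phi$ only through $p$.

\subsection*{A.1 Proof of Theorem \ref{thm:upper}}

Let $\eta^2=L^2N(T+J+D)/(T^2J)$. Condition (\ref{eq:T}) gives $\eta\le c\epsilon$. Apply Lemma \ref{lem:align} with $q=2N$ to $\phi/L$, for each $\phi\in\F_0$. Here $p=D/L^2\le D$ is the same for all $\phi$, and $\|\b M\|_F^2\le J/L^2$. Take a union bound, and use Lemma \ref{lem:gram} for $\mathcal E$. By (\ref{eq:err}), with probability at least $1-e^{-N}-e^{-T}$,
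\[
\max_{\phi\in\F_0}\left|\frac{U(\phi)}{T(T-1)J}-\big(1-\err(\phi)\big)\right|\le C(\eta+\eta^2)\le\frac\epsilon4 .
\]
On this event, $\err(\hat\phi)\le\min_{\F_0}\err+\epsilon/2$.

It remains to pass from $\F_0$ to $\F$. The operator $\mathsf Y:\b u\mapsto\b u^\top\b y$ from $\R^I$ to $L^2$ has norm at most $1$, and $J\err(\phi)=\|(\mathrm{Id}-\Pi_\phi)\mathsf Y\|_F^2$. Therefore
\[
\big|\sqrt{\err(\phi)}-\sqrt{\err(\psi)}\big|\le\|\Pi_\phi-\Pi_\psi\|_F/\sqrt J=\sqrt{2D/J}\;d(\phi,\psi).
\]
Every member of $\F$ is within $\delta$ of $\F_0$, and $\err\le1$. Hence $\min_{\F_0}\err-\inf_\F\err\le2\delta\sqrt{2D/J}\le\epsilon/2$. \qed

\subsection*{A.2 Proof of Theorem \ref{thm:cmr}}

\paragraph{Standardize.} The columns of $\bh W$ are the leading generalized eigenvectors of $(\bh A,\bh\Gamma)$. Replacing $\b X$ by $\b\Gamma^{-1/2}\b X$ multiplies their span by $\b\Gamma^{1/2}$. We may thus assume that $\b\Gamma=\b I$ and that $\b W$ consists of the first $R$ coordinate vectors. Put $\hat J=\frac1T\sum_t\|\b y_t\|^2$ and $k_t=\|\b y_t\|^2-\hat J$. Rescale $\bh\Gamma$ to $\frac1{Tp}\sum_t\b X_t\b X_t^\top$, and define
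\[
\b S=\frac1{T(T-1)}\Big(\sum_{s\ne t}\ip{\b y_s}{\b y_t}\b X_s\b X_t^\top+\sum_tk_t\b X_t\b X_t^\top\Big).
\]
This is a positive multiple of $\bh A$ minus a multiple of $\bh\Gamma$. So $(\b S,\bh\Gamma)$ has the same leading generalized eigenvectors.

By [A4], $\bb Q=\sum_i\E[y_i\b X]\E[y_i\b X]^\top$ equals $\diag(\b Q,\b 0)$. For a unit vector $\b a$, the vector $\phi=\b X^\top\b a$ is $1$-regular, with $\E\|\phi\|^2=p$ and $\|\b M\|_F^2=\b a^\top\bb Q\b a$. Thus (\ref{eq:basic}) and (\ref{eq:fourth}) give $p\le P$ and $\lambda\le\min\{J,p\}$. Define
\[
\eta^2=\frac B{T\lambda}+\frac{BpJ}{T^2\lambda^2},\qquad\beta=\frac1B+\eta^2,\qquad\b H=\bb Q+\lambda\b I .
\]
The hypothesis gives $\eta\le c\epsilon$. From $\lambda\le\min\{J,p\}$ we get
\begin{equation}\label{eq:small}
\frac B{Tp}\le\eta^2,\qquad\frac{Bm}{T^2\lambda}\le2\eta^2,\qquad\frac1T\le\frac\eta{\sqrt B}\le\frac\beta2 .
\end{equation}

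\paragraph{Two events on the labels.} We have $\E\sum_tk_t^2\le T\Var\|\b y\|^2\le4TJ$. By Markov's inequality and Lemma \ref{lem:gram}, both $\sum_tk_t^2\le8TJ/\beta$ and $\mathcal E$ hold, except with probability $\beta/2+e^{-T}/8$. We work on these events.

\paragraph{A fixed direction.} Fix a unit vector $\b a$, and let $\phi_t=\b X_t^\top\b a$ and $q=8B$. Since $\sum_tk_t=0$,
\[
T(T-1)\,\b a^\top\b S\b a=U+\sum_tk_t\big(\|\phi_t\|^2-p\big).
\]
By Lemma \ref{lem:align} and (\ref{eq:small}), except with probability $e^{-q}$,
\[
|U-T(T-1)\b a^\top\bb Q\b a|\le C\eta T^2\Big(\sqrt{\lambda\,\b a^\top\bb Q\b a}+\lambda\Big)\le C\eta T^2\,\b a^\top\b H\b a .
\]
For the second term, let $\alpha_t=\|\phi_t\|-\sqrt p$. Then $\E\alpha_t^2\le2$ and $\E\alpha_t^4\le\Var\|\phi_t\|^2\le4p$. The $\ell_2$ and $\ell_4$ norms of $(\alpha_t)$ are $1$-Lipschitz. So, except with probability $2e^{-q}$, we have $\sum_t\alpha_t^2\le C(T+B)$ and $\sum_t\alpha_t^4\le C(pT+B^2)$. With (\ref{eq:small}) this gives
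\[
\sum_t\big(\|\phi_t\|^2-p\big)^2\le\sum_t(8p\alpha_t^2+2\alpha_t^4)\le C(pT+pB+B^2)\le C\beta pBT .
\]
By the Cauchy--Schwarz inequality, the second term is at most $CT\sqrt{BpJ}\le C\eta T^2\lambda$ in absolute value. Finally, (\ref{eq:basic}) applied to $\b\Phi$ gives $|\|\b\Phi\|_F-\sqrt{Tp}|\le C\sqrt B$, except with probability $2e^{-q}$. Altogether, except with probability $5e^{-q}$,
\[
|\b a^\top(\b S-\bb Q)\b a|\le C\eta\,\b a^\top\b H\b a,\qquad|\b a^\top\bh\Gamma\b a-1|\le C\eta .
\]

\paragraph{Union bound.} Apply this to $\b b$ and to $\b H^{-1/2}\b b/\|\b H^{-1/2}\b b\|$, for every $\b b$ in the net of (F3). With $\zeta=C\eta$, we obtain
\begin{equation}\label{eq:rel}
\|\b H^{-1/2}(\b S-\bb Q)\b H^{-1/2}\|\le\zeta,\qquad\|\bh\Gamma-\b I\|\le\zeta .
\end{equation}
The total failure probability is at most $\beta/2+e^{-T}/8+10\cdot9^Be^{-8B}$. Since $e^{-T}\le T^{-2}\le\eta^2$, this is at most $\beta\le1/B+\epsilon^2$.

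\paragraph{Perturbation.} We may assume that $\zeta\le1/100$. Split $\b S$ into blocks after the first $R$ coordinates. From (\ref{eq:rel}) and $\b Q+\lambda\b I\preceq2\b Q$,
\[
\b S_{11}\succeq\tfrac12\b Q\succeq\tfrac14(\b Q+\lambda\b I),\qquad
\|\b S_{21}\b S_{11}^{-1/2}\|\le2\zeta\sqrt\lambda,\qquad\|\b S_{22}\|\le\zeta\lambda .
\]
Write $\b S=\b Z\b S_{11}\b Z^\top+\b E$, where
\[
\b Z=\begin{pmatrix}\b I\\\b S_{21}\b S_{11}^{-1}\end{pmatrix},\qquad
\b E=\diag\big(\b 0,\ \b S_{22}-\b S_{21}\b S_{11}^{-1}\b S_{12}\big).
\]
Then $\dist(\b Z,\b W)\le3\zeta$ and $\|\b E\|\le2\zeta\lambda$. Multiply on both sides by $\bh\Gamma^{-1/2}$. The first term then has rank $R$, column space $\bh\Gamma^{-1/2}\b Z$, and nonzero eigenvalues at least $\lambda/4$. The second has norm at most $3\zeta\lambda$. By (F4), the leading eigenspace is within $C\zeta$ of $\bh\Gamma^{-1/2}\b Z$. Multiplication by $\bh\Gamma^{-1/2}$ moves any subspace by at most $\|\bh\Gamma^{-1/2}-\b I\|\le\zeta$. Hence $\dist(\bh W,\b W)\le C\zeta\le\epsilon$. \qed

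\subsection*{A.3 Proof of Lemma \ref{lem:gram}}

For a unit $\b a\in\R^T$, the vector $\b Y^\top\b a$ is $1$-regular and $\E\|\b Y^\top\b a\|^2=J$. By (\ref{eq:basic}) with $s=4\sqrt T$, except with probability $2e^{-8T}$,
\[
\big|\|\b Y^\top\b a\|^2-J\big|\le5\sqrt T\,(5\sqrt T+2\sqrt J).
\]
Now use (F3) and $2\cdot9^Te^{-8T}\le e^{-T}/8$. On the resulting event, $\|\b Y\|^2\le60(T+J)\le\tau^2$. \qed

\subsection*{A.4 Proof of Lemma \ref{lem:align}}

Put $\Theta=\sqrt q\,T(\sqrt T\|\b M\|_F+\sqrt{Jp})+qm$, and note that $\E U=T(T-1)\|\b M\|_F^2$. By Markov's inequality it suffices to show that $\|1_{\mathcal E}(U-\E U)\|_{L^q}\le C\Theta$.

\paragraph{Split the sample.} For $\mathcal S\subseteq\{1,\dots,T\}$, let
\[
\Xi_{\mathcal S}=\sum_{s\in\mathcal S,\ t\notin\mathcal S}\big(\ip{\b y_s}{\b y_t}\ip{\phi_s}{\phi_t}-\|\b M\|_F^2\big).
\]
Then $U-\E U$ is four times the average of $\Xi_{\mathcal S}$ over all subsets. It is therefore enough to bound $\|1_{\mathcal E}\Xi_{\mathcal S}\|_{L^q}$ for a fixed $\mathcal S$ with $0<|\mathcal S|<T$. Let $\b Y_1,\b\Phi_1$ contain the $n_1$ rows in $\mathcal S$, let $\b Y_2,\b\Phi_2$ contain the other $n_2$ rows, and put $\b K_j=\b Y_j^\top\b\Phi_j$. For a fixed $\b A$, the sum $\ip{\b A}{\b K_j}=\sum_t\b y_t^\top\b A\phi_t$ is a block diagonal quadratic form in a $\sqrt2$-regular vector. By (F2),
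\begin{equation}\label{eq:hw}
\|\ip{\b A}{\b K_j-n_j\b M}\|_{L^q}\le C\big(\sqrt{qT}\|\b A\|_F+q\|\b A\|\big).
\end{equation}

\paragraph{Compare with a typical sample.} Let $r=2\big(T\|\b M\|_F+\sqrt T(\sqrt{Jp}+2)\big)$. By (\ref{eq:fourth}), $\E\|\b K_j\|_F^2\le r^2/4$. In the latent space of part $j$, consider the closed set on which
\[
\|\b\Phi_j\|\le\tau\qquad\text{and}\qquad\|\b K_j\|_F\le r .
\]
By Lemma \ref{lem:gram} and Markov's inequality, it has probability at least $1/2$. Let $\delta_j$ be the distance from the actual latent vector to this set. By (F1), $\|\delta_j\|_{L^{2q}}\le C\sqrt q$. A nearest point of the set produces matrices $\bb Y_j,\bb\Phi_j$ with
\[
\|\b Y_j-\bb Y_j\|_F\le\delta_j,\qquad\|\b\Phi_j-\bb\Phi_j\|_F\le\delta_j,\qquad
\|\bb\Phi_j\|\le\tau,\qquad\|\bb Y_j^\top\bb\Phi_j\|_F\le r .
\]
Let $\mathcal E_2=\{\|\b Y_2\|\le\tau\}\supseteq\mathcal E$. Since $\b K_2=\bb Y_2^\top\bb\Phi_2+(\b Y_2-\bb Y_2)^\top\bb\Phi_2+\b Y_2^\top(\b\Phi_2-\bb\Phi_2)$,
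\begin{equation}\label{eq:K}
\|\b K_2\|_F\le r+2\tau\delta_2\qquad\text{on }\mathcal E_2 .
\end{equation}

\paragraph{Clip.} Let $s_k$ be the singular values of $\b\Phi_2$. Obtain $\b\Phi'$ by replacing each $s_k$ with $\min\{s_k,2\tau\}$, and let $\b\Phi''=\b\Phi_2-\b\Phi'$. The squared Frobenius distance from $\b\Phi_2$ to the matrices of norm at most $\tau$ is $\sum_k(s_k-\tau)_+^2$, so this sum is at most $\delta_2^2$. Since $(s-2\tau)_+\le(s-\tau)_+^2/\tau$,
\begin{equation}\label{eq:clip}
\|\b\Phi''\|_F\le\delta_2,\qquad\|\b\Phi''\|_*\le\delta_2^2/\tau .
\end{equation}
Put $\b K'=\b Y_2^\top\b\Phi'$ and $\b K''=\b Y_2^\top\b\Phi''$. As $\Xi_{\mathcal S}=\ip{\b K_1}{\b K_2}-n_1n_2\|\b M\|_F^2$, we have
\[
\Xi_{\mathcal S}=\underbrace{n_1\ip{\b M}{\b K_2-n_2\b M}}_{E_1}
+\underbrace{\ip{\b K_1-n_1\b M}{\b K'}}_{E_2}
+\underbrace{\ip{\b K_1-n_1\b M}{\b K''}}_{E_3}.
\]

\paragraph{Bound $E_1$.} By (\ref{eq:hw}) and $\|\b M\|\le1$, we get $\|E_1\|_{L^q}\le CT(\sqrt{qT}\|\b M\|_F+q)\le C\Theta$.

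\paragraph{Bound $E_2$.} We can write $\b\Phi'=\b\Phi_2\b O$ with $\|\b O\|\le1$. Thus $\b K'=\b K_2\b O$ and $\|\b K'\|_F\le\|\b K_2\|_F$. On $\mathcal E_2$ we also have $\|\b K'\|\le2\tau^2$. Both $\b K'$ and $\mathcal E_2$ are determined by part 2. Apply (\ref{eq:hw}) conditionally on that part, and then (\ref{eq:K}):
\[
\|1_{\mathcal E_2}E_2\|_{L^q}\le C\big(\sqrt{qT}\,(r+\tau\sqrt q)+q\tau^2\big)\le C\Theta .
\]

\paragraph{Bound $E_3$.} Write $\b K_1-n_1\b M=(\b Y_1^\top\bb\Phi_1-n_1\b M)+\b Y_1^\top(\b\Phi_1-\bb\Phi_1)$. On $\mathcal E$, the first matrix has operator norm at most $\tau^2+T$, and the second has Frobenius norm at most $\tau\delta_1$. On the same event, (\ref{eq:clip}) gives $\|\b K''\|_*\le\delta_2^2$ and $\|\b K''\|_F\le\tau\delta_2$. Hence
\[
1_{\mathcal E}|E_3|\le(\tau^2+T)\delta_2^2+\tau^2\delta_1\delta_2 ,
\]
and $\|1_{\mathcal E}E_3\|_{L^q}\le Cqm$. Adding the three bounds proves the lemma. \qed

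\section*{Appendix B - Proofs of the lower bounds}

In both proofs, the first $J_0$ columns of $\b V$ have independent $\mathcal N(0,1/D)$ entries. The other columns are zero, and we discard them. We use Fano's inequality: if an index is uniform over at least $e^N$ values and has mutual information at most $\iota$ with the data, then every decoder succeeds with probability at most $(\iota+\log2)/N$. The mutual information is at most the average Kullback--Leibler divergence to any fixed distribution.

\subsection*{B.1 Proof of Theorem \ref{thm:lower}}

\paragraph{The representation cannot be identified.} Draw $\phi^*$ uniformly from an $\epsilon$-separated set of size $\lceil e^N\rceil$. Let $\b\Phi$ have rows $\phi^*(\b x_t)$, and let $\b A=\b\Phi\b\Phi^\top/D$. Given $\phi^*$ and the images, the $J_0$ columns of $\b Y$ are independent $\mathcal N(0,\b A)$ vectors. Apply Lemma \ref{lem:gram} to $\phi^*/L$. Since $T\le cD/L^2$, we have $\|\b A-\b I\|\le1/2$ with probability at least $7/8$.

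Consider the modified experiment in which $\b A$ is replaced by $\b I$ whenever this bound fails. It is within $1/8$ of the true experiment in total variation. Compare it with the distribution in which $\b Y$ is standard Gaussian and independent of the images. Since $u-1-\log u\le(u-1)^2$ for $u\ge1/2$, the divergence is at most
\[
\frac{J_0}2\,\E\|\b A-\b I\|_F^2\le\frac{J_0}2\Big(\frac{T^2}D+\frac{4L^2T}D\Big)\le\frac N8 .
\]
Here we used $\E\ip{\phi^*(\b x_s)}{\phi^*(\b x_t)}^2=D$ for $s\ne t$, and $\Var\|\phi^*\|^2\le4L^2D$. In the true experiment, every decoder therefore succeeds with probability at most $\frac18+\frac{\log2}4+\frac18<\frac12$. Decoding by the point nearest to $\hat\phi$ shows that $d(\hat\phi,\phi^*)\ge\epsilon/2$ with probability at least $1/2$. Thus $\E\,d(\hat\phi,\phi^*)^2\ge\epsilon^2/8$.

\paragraph{From distance to error.} Let $\b K=\E_{\b x}[\phi^*\hat\phi^\top]$ and $\b O=\b I-\b K\b K^\top$. Then
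\[
0\preceq\b O\preceq\b I,\qquad\tr\b O=D\,d(\hat\phi,\phi^*)^2,\qquad\|\b V\|_F^2\err(\hat\phi)=\tr(\b V^\top\b O\b V).
\]
Let $\b\Pi$ project onto the row space of $\b\Phi$. Condition on $\phi^*$, the data and any randomness of the learner. This fixes $\b O$ and $\b\Pi\b V$. The columns of $(\b I-\b\Pi)\b V$ remain centered, with covariance $(\b I-\b\Pi)/D$. Consequently,
\[
\E\tr(\b V^\top\b O\b V)\ge\frac{J_0}D\,\E\tr\big(\b O(\b I-\b\Pi)\big)\ge J_0\Big(\frac{\epsilon^2}8-\frac TD\Big)\ge\frac{J_0\epsilon^2}{16}.
\]
By the bounds on Gaussian singular values \cite[Corollary 5.35]{vershynin} and on chi-square tails, $\b V$ fails to be well spread with probability at most $2e^{-cD}$. As $\E\|\b V\|_F^4\le3J_0^2$, this event contributes at most $CJ_0/D$ to the left side. That is at most $J_0\epsilon^2/32$, because $2\le T\le c\epsilon^2D$. A well spread $\b V$ has $\|\b V\|_F^2\le9J_0$. So $\E[\err(\hat\phi)\,1_{\{\b V\text{ well spread}\}}]\ge\epsilon^2/288$, and some pair $(\phi^*,\b V)$ has the stated property. \qed

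\subsection*{B.2 Proof of Theorem \ref{thm:cmrlower}}

For $R$-dimensional subspaces with principal angles $\theta_j$, let $d_0(\b W,\b W')^2=\frac1R\sum_j\sin^2\theta_j$. This is a metric, and $d_0\le\dist$. We use Szarek's entropy estimate \cite{pajor}: for $R\le B/2$ and $\delta\le c$, the covering and packing numbers at scale $\delta$ in $d_0$ lie between $(c/\delta)^{R(B-R)}$ and $(C/\delta)^{R(B-R)}$. Cover by balls of radius $\delta$, and pack at scale $c'\delta$ for a small absolute $c'$. Some ball then contains at least $e^{4BR}$ subspaces, with pairwise distances in $[c'\delta,2\delta]$.

Take two of them, with orthonormal bases such that $\b w_j=\cos\theta_j\,\b w_j'+\sin\theta_j\,\b u_j$, where the $\b u_j$ are orthonormal and orthogonal to $\b W'$. The choice of bases does not affect the law of the data. Let $\b\Phi$ have rows $\vect(\b X_t^\top\b W)$, let $\b A=\b\Phi\b\Phi^\top/D$, and define $\b\Phi'$ and $\b A'$ in the same way from $\b W'$. Given the images, the columns of $\b Y$ are independent $\mathcal N(0,\b A+\sigma^2\b I)$ vectors. The two log-determinants have equal expectations, so the divergence between the two laws is
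\[
\mathrm{KL}=\frac{J_0}2\,\E\tr\big((\b A'+\sigma^2\b I)^{-1}(\b A-\b A')\big).
\]
Let $\b z_{kj}$ be the column of $\b\Phi'$ for patch $k$ and filter $j$. Then
\[
\E[\b A\mid\b\Phi']-\b A'=\frac1D\sum_{k,j}\sin^2\theta_j\,(\b I-\b z_{kj}\b z_{kj}^\top).
\]
These columns are exchangeable, and therefore
\[
\mathrm{KL}=\frac{J_0}2\,d_0(\b W,\b W')^2\,\kappa,\qquad\kappa=\E\tr\big((\b A'+\sigma^2\b I)^{-1}(\b I-\b A')\big).
\]
If $\sigma=0$ and $T\le D/2$, the mean of an inverse Wishart matrix gives $\kappa=T(T+1)/(D-T-1)$. If $\sigma=1$, then $\kappa\le T$. In that case the identity $\frac{1-u}{1+u}=\frac{1-u}2+\frac{(1-u)^2}{2(1+u)}$ also gives $\kappa\le\frac12\E\|\b A'-\b I\|_F^2=T(T+1)/(2D)$. In both cases, $\kappa\le CT/(1+D/T)$.

Choose $\delta=c\epsilon_*$, so that $\mathrm{KL}\le BR/2$ for all pairs. By Fano's inequality, $d_0(\bh W,\b W)\ge c'\delta/2$ with probability at least $3/4$. Finally, $PJ_0\ge CR$ forces $D\ge P\ge\sqrt C$. Apply \cite[Corollary 5.35]{vershynin} to $\b V$ and to the $PJ_0\times R$ matrix that stacks the $\b V_i$. It shows that the heads are balanced with probability at least $3/4$. Both events hold with probability at least $1/2$, which proves the claim for some $\b W$ and some balanced heads. \qed

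\section*{Appendix C - Proof of Theorem \ref{thm:deep}}

\paragraph{(a)} The output $\b h_\ell$ is $1$-Lipschitz in $\b g$, and the whitening matrix has norm at most $L$. This is [A2]. Suppose that two networks satisfy $\max_k\|\b A_k-\b A_k'\|=\gamma$. Changing one layer at a time gives $\|\b h_\ell-\b h_\ell'\|\le\ell\gamma\|\b x\|$. Since $\E\|\b x\|^2\le D_0$,
\[
d(\phi,\phi')^2\le\frac{L^2}D\,\E\|\b h_\ell-\b h_\ell'\|^2\le\frac{L^2\ell^2\gamma^2D_0}D .
\]
A $\gamma$-separated subset of the unit ball of an $n$-dimensional normed space has at most $(1+2/\gamma)^n$ points. Hence $N(\delta)\le n\log(1+2L\ell\delta^{-1}\sqrt{D_0/D})$. Substitute the value of $\delta$ from Theorem \ref{thm:upper}.

\paragraph{(b)} Let $\b z_k=\b A_k\b h_{k-1}$ and $\b\Lambda_k=\diag(f_k'(\b z_k))$. The Jacobian of $\b h_\ell$ is $\b\Lambda_\ell\b A_\ell\cdots\b\Lambda_1\b A_1$, and $\b A_k\b A_k^\dag=\b I$. For a unit vector $\b u$, let $F=\b u^\top\b h_\ell$ and
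\[
\b v(\b x)=\b A_1^\dag\b\Lambda_1^{-1}\cdots\b A_\ell^\dag\b\Lambda_\ell^{-1}\b u .
\]
Then $\ip{\nabla F}{\b v}=1$ and $\|\b v\|\le a^{-2\ell}$. Let $\b w_k$ be the vector to the right of $\b\Lambda_k^{-1}$ in this product. Differentiating that factor contributes to $\nabla\b v$ the matrix
\[
-\b A_1^\dag\b\Lambda_1^{-1}\cdots\b A_k^\dag\ \diag\big(\b w_kf_k''(\b z_k)/f_k'(\b z_k)^2\big)\ \nabla\b z_k ,
\]
with entrywise operations inside the diagonal. The product to the left of the diagonal has norm at most $a^{-(2k-1)}$. The diagonal has \emph{Frobenius} norm at most $a^{-2}\|\b w_k\|\le a^{-2-2(\ell-k)}$, and $\|\nabla\b z_k\|\le1$. Thus $\|\nabla\b v\|_F\le\ell a^{-2\ell-1}$.

Put $\omega=\ip{\b x}{\b v}-\operatorname{div}\b v$. Gaussian integration by parts gives $\E[(F-\E F)\,\omega]=\E\ip{\nabla F}{\b v}=1$. It also gives $\E\omega^2\le\E\|\b v\|^2+\E\|\nabla\b v\|_F^2$ \cite[Proposition 1.3.1]{nualart}, which is at most $L^2$. By the Cauchy--Schwarz inequality, $\Var F\ge L^{-2}$.

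\paragraph{(c)} Fix the other layers as in the statement, and let $\b h=\b h_{\ell-1}-\E\b h_{\ell-1}$. For orthonormal $\b W$, the last layer is $\b A_{\b W}=\b I_P\otimes\b W^\top$ up to the order of the coordinates. Its output covariance lies between $L^{-2}\b I$ and $\b I$, so its whitened output $\phi_{\b W}$ belongs to $\F$. Whitening can only increase norms here, and therefore
\[
D\,d(\phi_{\b W},\phi_{\b W'})^2\ge\min_{\b O}\E\|(\b A_{\b W}-\b O\b A_{\b W'})\b h\|^2
\ge L^{-2}\min_{\b O}\|\b A_{\b W}-\b O\b A_{\b W'}\|_F^2=L^{-2}D\,d_0(\b W,\b W')^2 .
\]
By the estimate quoted in B.2, there are at least $e^{4BR}$ subspaces that are $c$-separated in $d_0$. \qed

\end{document}
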